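# Ranking, Pruning or Regrowing: The Sample Cost of Feature Selection in Soft Tree Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model with hyperplane splits can select features in three ways: rank them after training, delete them gradually, or let them leave and re-enter, as `Skinny Trees` does. We study how the required sample size depends on this choice when the response involves a fixed number of $p$ independent Gaussian features. Each relevant feature has a *witness size* $v\in\{1,2,\dots,\infty\}$, and every value occurs. The best rotation-equivariant importance score needs $\Theta\big(p^{1-1/v}(\log(p/K))^{1/v}\big)$ samples to keep the feature within a budget of $K$. For $v\ge2$, pruning at a geometric rate removes the logarithm and nothing more, and no pruning schedule, however slow or adaptive, gets below $\sqrt p$. In contrast, the proximal algorithm of `Skinny Trees` selects exactly the relevant features of generic hereditary models from $O(\log p)$ samples, even when $v$ is arbitrarily large.

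## 1 INTRODUCTION

The usual way to select features with a nonlinear model is to train it on all of them and keep those with the largest importance scores. Ibrahim, Behdin and Mazumder (2024) proposed an alternative for soft tree ensembles. Their method, `Skinny Trees`, runs proximal gradient descent with a group $\ell_0$–$\ell_2$ penalty whose strength grows during training. They report better selection than post-training methods, notably when there are fewer samples than features. Their theorem shows that the iterates converge, but it does not say which features are selected.

Two questions remain. Could a better importance score close the gap? If not, which part of end-to-end training is responsible for it?

Known lower bounds for dense models do not answer these questions. They concern prediction, and a model that barely predicts better than chance can still rank features correctly.

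**Contributions.**

- We find the sample complexity of post-training selection, up to constants, for every link function and every budget up to $p/4$. The lower bound allows any rotation-equivariant learner and score, with unlimited computation. One score attains it for all links.
- We prove a lower bound for dense-to-sparse pruning with arbitrarily many adaptive rounds. It is tight for pairwise interactions. For geometric schedules we find the exact rate for every $v\ge2$.
- We prove exact support recovery for the `Skinny Trees` algorithm from $O(\log p)$ samples. The gap to both other approaches is exponential, and it disappears if deleted features may not return.

## 2 RELATED WORK

**Rotation invariance.** Ng (2004) showed that rotation-invariant learners need $\Omega(p)$ samples to predict sparse targets. Warmuth et al. (2024) and Ghosh et al. (2026) treat noisy problems with more samples than features. We borrow their symmetrization idea. An importance score also uses a coordinate direction, so their bounds do not apply to it. Karakulev and Singh (2026) give minimax rates for estimating importance values with unrestricted estimators.

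**Sublinear sample sizes.** Dicker (2014) estimates signal strength from $\sqrt p$ samples. Kong and Valiant (2018) obtain exponents of the form $1-1/v$ from path-shaped statistics in linear models with unknown covariance. Our tests are tree-shaped relatives of theirs, and for $v=2$ they resemble the marginal epistasis test of Crawford et al. (2017).

**Multi-index models.** Aubin et al. (2018) and Troiani et al. (2024) describe how learned directions unlock further ones when the sample size is proportional to $p$. Witness size is a graded version of this staircase. Our lower bound uses the cavity method, as in El Alaoui et al. (2017), to bound each posterior moment at its own order.

**Iterative selection.** Recursive feature elimination (Guyon et al., 2002) and iterative magnitude pruning (Frankle and Carbin, 2019) delete permanently, while Evci et al. (2020) allow regrowth. Zhu et al. (2025) learn staircase functions from $p^{\epsilon}$ samples by reweighting features. Our genericity argument follows the approach of Abbe et al. (2022).

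**Organization.** Sections 3 and 4 define the three approaches. Section 5 states the results, and the Supplement proves them.

## 3 PRELIMINARIES

Consider an ensemble with $M\ge1$ split nodes in total. Node $i$ sends $x$ left with probability $S(b_i+w_i\cdot x)$, where $S$ is the sigmoid and $b_i$ is an unpenalized intercept. Each tree outputs its expected leaf value, and the outputs are added. We write the result as
$$f(x)=F(b+W^\top x;O),$$
where $O$ holds the leaf values and $W\in\mathbb R^{p\times M}$. Feature $j$ is *selected* if the row $W_j$ is nonzero.

**Algorithm 1** (Ibrahim et al., 2024). For $t=1,\dots,T$:

1. Choose a batch of $n$ sample indices, independently of the data. Batches may overlap.
2. Take a gradient step of size $\eta$ in $(W,b,O)$ on $\frac1{2n}\sum_{\rm batch}(y-f(x))^2+\frac{\lambda_2}{M}\|W\|_F^2$.
3. Zero every row of $W$ whose norm is below $\sqrt{2\eta\lambda_0(t)}$, where $\lambda_0(t)=\lambda(1-e^{-st})$.

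Step 2 also updates zero rows, so features can return.

**Notation.** We write $\gamma$ for standard Gaussian measure in any dimension. For a multi-index $\beta$, $\mathrm{He}_\beta$ is the monic Hermite polynomial and $h_\beta=\mathrm{He}_\beta/\sqrt{\beta!}$. For a matrix $U$ with columns $U_i$, put $U^{\otimes\beta}=\bigotimes_iU_i^{\otimes\beta_i}$. Constants $c,C>0$ may change between lines and do not depend on $p$ or the sample size.

## 4 PROBLEM FORMULATION

We observe $N$ independent samples, collected in $X\in\mathbb R^{N\times p}$ and $\mathbf y\in\mathbb R^N$. Column $j$ of $X$ is $X_j$.

**(A1)** *(Data.)* We have $x\sim\mathcal N(0,I_p)$, and $y$ depends on $x$ only through $x_Q$, where $|Q|=k$. The law of $(x_Q,y)$, called the *link*, is fixed as $p\to\infty$. For $j\in Q$, $x_j$ is not independent of $(x_{Q\setminus j},y)$, and the mutual information $I(x_j;y)$ is finite.

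Features outside $Q$ are *noise*.

**Post-training scores.** A post-training score assigns to the data a possibly random function $\mathcal I_{X,\mathbf y}(u)$ of a unit vector $u$. For every orthogonal matrix $R$, we require that $u\mapsto\mathcal I_{XR,\mathbf y}(u)$ and $u\mapsto\mathcal I_{X,\mathbf y}(Ru)$ have the same finite-dimensional laws. Features are ranked by $\mathcal I(e_j)$, ties are broken at random, and the top $K$ are kept.

The learner may be a soft tree ensemble or a fully connected network of any size. It may be trained by stochastic gradient descent from Gaussian weights, with momentum, weight decay and validation tuning. Kernel machines with rotation-invariant kernels also qualify. The score may be a weight norm, gradient saliency, integrated gradients from the origin, permutation importance, or the loss after retraining without the feature.

**Pruning procedures.** Append to $X$ a further $M_0$ rows of independent standard Gaussian *seeds*. Call the result $\hat X$, and put $\hat G=\hat X\hat X^\top$. At each step, a pruning procedure chooses a measurable function of a column and deletes the active feature on which it is smallest. The choice may depend on $\mathbf y$, $\hat G$, the columns deleted so far, and independent randomness. One seed row breaks ties. The procedure is *geometric with ratio* $\rho\in(0,1)$ if it changes its function only after deleting a fraction $\rho$ of the active features.

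Any score computed from $(\hat X,\mathbf y)$ that is equivariant under rotations of the active coordinates has this form. Examples are recursive feature elimination with a rotation-invariant kernel, and magnitude pruning of input features with warm starts or rewinding. The seeds then hold the initial weights. Algorithm 1 with re-entry disabled is another example: score a column by the time at which it would be deleted if no other feature were deleted first.

**Witness size.** Fix $j\in Q$ and let $z=x_{Q\setminus j}$. We define spaces of polynomials $\mathcal P_0,\mathcal P_1,\dots$ and subspaces $V_1,V_2,\dots$ of $\mathbb R^{k-1}$ together.

- $\mathcal P_t$ is spanned by $1$ and the products $(u_1\cdot z)\cdots(u_r\cdot z)$ with $u_i\in V_{t_i}$ and $\sum_i t_i\le t$.
- $V_{t+1}$ is spanned by the vectors $\mathbb E[\varphi(y,x_j)H(z)\,z]$ with $\varphi$ bounded and $H\in\mathcal P_t$.

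Call $\varphi$ *centered* if $\int\varphi(y,\cdot)\,d\gamma=0$ for every $y$. The witness size of feature $j$ is
$$v_j=1+\min\{t:\ \mathbb E[\varphi(y,x_j)H(z)]\neq0\text{ for some bounded centered }\varphi\text{ and }H\in\mathcal P_t\},$$
with $\min\emptyset=\infty$. In particular, $v_j=1$ exactly when $x_j$ and $y$ are dependent.

## 5 RANKING, PRUNING AND END-TO-END SELECTION

### 5.1 Post-training selection

Define
$$N_v(K)=p^{1-1/v}\big(\log(p/K)\big)^{1/v},\qquad N_\infty(K)=p .$$

**Theorem 1.** *Suppose (A1) holds. Let $j\in Q$, let $p$ be sufficiently large, and let $k\le K\le p/4$. Then:*

1. *There is $c>0$, depending only on the link, such that if $N\le cN_{v_j}(K)$, every post-training score keeps $j$ with probability less than $3/4$.*
2. *If $N=o(p^{1-1/v_j})$, then for every sequence of post-training scores, the rank of $j$ divided by $p$ converges in law to the uniform distribution on $[0,1]$.*
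3. *There is one post-training score, independent of the link and of $K$, that keeps $j$ with probability at least $1-\epsilon$ whenever $N\ge CN_{v_j}(K)$. Here $C$ depends only on the link and on $\epsilon>0$.*

Below the threshold of Part 2, a 25% feature budget therefore discards $j$ three times out of four, just as it discards noise.

### 5.2 Dense-to-sparse learning without regrowth

A pruning procedure learns more as it runs. It sees every deleted column, and it conditions the survivors on an event of its own choosing. The next theorem limits what this can achieve.

**Theorem 2.** *Suppose (A1) holds and $v=\max_{j\in Q}v_j\ge2$. Then:*

1. *If $N+M_0=o(\sqrt p)$ and $K/p\to\delta\in[0,1)$, the last $K$ features of any pruning procedure contain $Q$ with probability at most $\delta+o(1)$.*
2. *Fix $\rho,\epsilon\in(0,1)$. If $N=o(p^{1-1/v})$, every geometric procedure with ratio $\rho$ loses a relevant feature with probability at least $\rho-o(1)$. If $N\ge Cp^{1-1/v}$ and $p$ is large, some such procedure ends with exactly $Q$ with probability at least $1-\epsilon$.*

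### 5.3 End-to-end selection

Let $\hat g_\beta=\mathbb E[y\,\mathrm{He}_\beta(x_Q)]$. Define $(\omega_j)_{j\in Q}$ as the limit of the decreasing iteration
$$\omega_j\leftarrow1+\min\{\omega\cdot\beta:\ \beta_j=0,\ \hat g_{\beta+e_j}\ne0\},$$
started at $\omega\equiv\infty$, with $0\cdot\infty=0$.

**(A2)** *(Heredity.)* The response is bounded and every $\omega_j$ is finite. The second condition says that the features can be ordered so that each enters linearly in a Hermite term whose other variables come earlier.

**(A3)** *(No cancellation.)* Put $\psi_0=0$ and
$$\psi_{t+1,j}=\psi_{t,j}+\sum_{\beta:\ \omega\cdot\beta=\omega_j-1}\hat g_{\beta+e_j}\,\psi_t^{\beta}/\beta!. \tag{1}$$
We assume $\psi_{T,j}\ne0$ for all $j\in Q$.

For $T\ge k$, induction in order of increasing $\omega_j$ shows that $\psi_{T,j}$ is a nonzero polynomial, with nonnegative coefficients, in finitely many of the nonzero $\hat g_\beta$. So (A3) holds for almost all values of these coefficients, and whenever they are positive.

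**Theorem 3.** *Fix the shape of the ensemble, $T\ge k$, $\lambda_2\ge0$, $s>0$ and $\epsilon>0$, and suppose (A1)–(A3) hold. Draw the initial $(b,O)$ from a fixed law with a density. Independently, draw the entries of $W$ from $\mathcal N(0,\sigma^2/p)$. For all sufficiently small $\eta>0$, and then all sufficiently small $\lambda,\sigma>0$, there is $C$ such that the following holds for large $p$. If $N\ge n\ge C\log p$, then Algorithm 1 selects exactly $Q$ with probability at least $1-\epsilon$.*

None of $\eta,\lambda,\sigma$ depends on $p$. Table 1 applies the three theorems to examples, which are verified in Section S4.

**Table 1.** *Order of the sample size for recovering $Q$, with $y\in\{\pm1\}$, $s_i=\operatorname{sign}(x_i)$ and $k\ge2$. The last column is an upper bound.*

| $\mathbb E[y\mid x]$ | $v$ | Ranking | Geometric pruning | Algorithm 1 |
|---|---|---|---|---|
| $(s_1+s_1s_2)/2$ | $2$ | $\sqrt{p\log p}$ | $\sqrt p$ | $\log p$ |
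| $(s_1+\dots+s_{k-1}+s_1\cdots s_k)/k$ | $k$ | $p^{1-1/v}(\log p)^{1/v}$ | $p^{1-1/v}$ | $\log p$ |
| $(s_1+s_1s_2+\dots+s_1\cdots s_k)/k$ | $2^{k-1}$ | $p^{1-1/v}(\log p)^{1/v}$ | $p^{1-1/v}$ | $\log p$ |
| $s_1s_2$ | $2$ | $\sqrt{p\log p}$ | $\sqrt p$ | not covered |
| $s_1s_2s_3$ | $\infty$ | $p$ | $p$ | not covered |

In the first three rows, Theorem 2 shows that disabling re-entry raises the sample size of Algorithm 1 from $O(\log p)$ to $\Omega(\sqrt p)$. This holds for every step size, penalty schedule and training time.

## 6 CONCLUSION

For models with hyperplane splits, no equivariant importance score closes the gap to end-to-end selection, and gradual sparsification does not close it either. Letting features return does, on generic hereditary models.

The results assume independent Gaussian features. The lower bounds do not cover axis-aligned forests, coordinatewise optimizers such as Adam, or exact Shapley values, all of which use the whole coordinate system. Theorem 3 concerns selection at a fixed horizon and makes no claim about risk. For $v\ge3$, it remains open whether arbitrary pruning schedules also need $p^{1-1/v}$ samples.

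# SUPPLEMENTARY MATERIAL

## S1 PROOF OF THEOREM 1

**Overview and Preliminaries.** The scores of a set of features see the remaining columns only through their Gram matrix. We bound the posterior moments of the hidden relevant columns by adding one sample at a time (Lemmas 1 and 2). This bounds what the Gram matrix reveals about $X_j$ (Lemma 3).

Fix $j$, and write $v=v_j$, $q=k-1$ and $\ell=(y,x_j)$. Choose orthonormal coordinates on $\mathbb R^q$ in which every $V_t$ is spanned by coordinate vectors. Put $w_i=\min\{t:e_i\in V_t\}\in[1,\infty]$. We use the conventions $0\cdot\infty=0$ and $a^\infty=0$ for $a<1$.

Then $\mathcal P_t=\operatorname{span}\{h_\kappa:w\cdot\kappa\le t\}$, and the definitions give
$$\begin{aligned}\mathbb E[z_ih_\kappa(z)\mid\ell]&=0&&\text{unless }w\cdot\kappa\ge w_i-1,\\ \mathbb E[h_\kappa(z)\mid\ell]&=\mathbb E[h_\kappa(z)\mid y]&&\text{unless }w\cdot\kappa\ge v-1.\end{aligned}\tag{S1}$$
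For the second line, note that $x_j$ is independent of $y$ when $v\ge2$, so $\varphi-\mathbb E[\varphi\mid y]$ is centered for every bounded $\varphi$.

Let $D_n=[Z_n,\Gamma_n]\in\mathbb R^{n\times d}$ hold the first $n$ samples of $z$ and of $d-q$ noise features. Put $G_n=D_nD_n^\top$ and $\mathcal D_n=(G_n,\ell_1,\dots,\ell_n)$. Throughout, $\alpha=N/d$ is at most a small constant $\alpha_0$ depending on the link.

*Adding a sample.* Let $n<N$, and let $\tilde x=(z,g)$ and $\ell$ be sample $n+1$. Given $G_n$, observing $G_{n+1}$ is equivalent to observing
$$\xi=G_n^{-1/2}D_n\tilde x,\qquad r=|\tilde x|^2-|\xi|^2 .$$
Put $U=G_n^{-1/2}Z_n$. Given the earlier samples and $(z,\ell)$, we have $\xi\sim\mathcal N(Uz,I-UU^\top)$.

The variable $r$ is the squared length of the projection of $\tilde x$ on $\ker D_n$. Splitting off $\{0\}\times\ker\Gamma_n$ gives $r=r_0+r_1$, where $r_1\sim\chi^2_q$ and $r_0\sim\chi^2_\nu$ with $\nu=d-q-n$. Moreover, $r_0$ is independent of $(\mathcal L,r_1)$, where $\mathcal L$ consists of the earlier samples and $(z,\ell,\xi)$.

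For $a\ge0$, the inequality $\log(1+x)\ge x-x^2/2$ gives
$$\mathrm{KL}(\chi^2_\nu+a\,\|\,\chi^2_\nu)=\tfrac a2-(\tfrac\nu2-1)\,\mathbb E\log(1+a/r_0)\le\frac{a^2}{4(\nu-4)}.$$
Hence, at each value of any function $\mathcal G$ of $\mathcal L$,
$$I(\mathcal L;r\mid\mathcal G=\cdot)\le C\,\mathbb E[r_1^2\mid\mathcal G=\cdot]/d.\tag{S2}$$

**Lemma 1.** *Let $(U,T)$ be random, where $U\in\mathbb R^{n\times q}$ satisfies $\|U\|\le1/10$ and $T$ is a bounded Euclidean vector. Let $L_{U,z}$ be the density of $\mathcal N(Uz,I-UU^\top)$ with respect to $\gamma$. Let $\pi$ be a probability measure and $\mu$ a signed measure on $\mathbb R^q$, both integrating $e^{|z|^2/32}$. Put $A=\mathbb E[T\int L_{U,z}\,d\mu(z)]$ and $B=\mathbb E\int L_{U,z}\,d\pi(z)$. Then*
$$\int\frac{\|A\|^2}{B}\,d\gamma\le C\,\pi(e^{|z|^2/32})^{1/2}\sum_\kappa(3q)^{|\kappa|}\mu(h_\kappa)^2\,\big\|\mathbb E[T\otimes U^{\otimes\kappa}]\big\|^2.$$

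*Proof.* A Gaussian integral in the singular directions of $U$ gives $\int L_{U,z}^{\pm2}\,d\gamma\le2^qe^{|z|^2/32}$. Thus $A\in L^2(\gamma)$, and Jensen's inequality gives $\int B^{-2}d\gamma\le2^q\pi(e^{|z|^2/32})$.

Let $A_m$ be the Hermite component of $A$ of degree $m$. Hypercontractivity, applied to each coordinate, gives $(\int\|A\|^4d\gamma)^{1/2}\le\sum_m3^m\|A_m\|_{L^2}^2$.

Under $L_{U,z}\,d\gamma$, the mean of $e^{t\cdot\xi-|t|^2/2}$ is $e^{t\cdot Uz-|U^\top t|^2/2}$. Comparing coefficients in $t$ gives
$$\|A_m\|_{L^2}^2=\frac1{m!}\Big\|\sum_{i_1,\dots,i_m}\mu(\mathrm{He}_{e_{i_1}+\dots+e_{i_m}})\,\mathbb E[T\otimes U_{i_1}\otimes\dots\otimes U_{i_m}]\Big\|^2 .$$
The sum has $q^m$ terms, of which $m!/\kappa!$ have type $\kappa$. So the right side is at most $q^m\sum_{|\kappa|=m}\mu(h_\kappa)^2\|\mathbb E[T\otimes U^{\otimes\kappa}]\|^2$. Cauchy–Schwarz applied to $\|A\|^2\cdot B^{-1}$ finishes the proof. ∎

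Put $C_0=84k$. Fix $0<\theta\le1/20$ with $C_0\theta^2\le1/4$, and put $\vartheta=2\theta^2$. Define
$$E_n=\{G_n\succeq\tfrac d4I,\ \|Z_n\|_F\le\theta\sqrt d\},\qquad T_n(\beta)=1_{E_n}(Z_n/\sqrt d)^{\otimes\beta},$$
$$m_n(\beta)=\mathbb E\big\|\mathbb E[T_n(\beta)\mid\mathcal D_n]\big\|^2 .$$
The events $E_n$ decrease in $n$. Gaussian singular value bounds give $\mathbb P(E_N^c)\le Ce^{-cd}$. We have $\|T_n(\beta)\|\le\theta^{|\beta|}$, and $\|U\|\le1/10$ on $E_n$. Splitting according to whether $\mathbb P(E_n\mid\mathcal D_n)\ge1/2$ gives
$$\mathbb E\big\|\mathbb E[T_n(\beta)\mid\mathcal D_n,1_{E_n}]\big\|^2\le2m_n(\beta)+C\theta^{2|\beta|}/d.\tag{S3}$$

**Lemma 2.** *There is $C_1$ such that, for small enough $\alpha_0$, all $n\le N$ and all $\beta$,*
$$m_n(\beta)\le(C_1\alpha)^{w\cdot\beta}+\vartheta^{|\beta|}/d .$$

*Proof.* We first show, with $C$ independent of $\beta$, that
$$m_{n+1}(\beta+e_i)\le C\alpha\Big[\frac{\vartheta^{|\beta|}}d+\sum_{\kappa:\ w\cdot\kappa\ge w_i-1}C_0^{|\kappa|}m_n(\beta+\kappa)\Big].\tag{S4}$$
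The samples are exchangeable, so
$$m_{n+1}(\beta+e_i)=\frac{n+1}d\,\mathbb E\big\|\mathbb E[z_iT_{n+1}(\beta)\mid\mathcal D_{n+1}]\big\|^2,$$
where $z$ belongs to the last sample. We bound this expectation in three steps, each losing a constant factor.

*Step 1: replace $T_{n+1}$ by $T_n$, padded with zeros.* On $E_{n+1}$, their squared distance is at most $|\beta|\theta^{2|\beta|-2}|z|^2/d$. Off $E_{n+1}$, it is at most $\theta^{2|\beta|}$. The replacement costs at most $C\vartheta^{|\beta|}/d$.

*Step 2: drop $r$.* We use the weighted Pinsker inequality of Bolley and Villani (2005): for $\phi\ge0$,
$$\Big(\int\phi\,d|P-P'|\Big)^2\le2\Big(1+\log\int e^{\phi^2}dP'\Big)\mathrm{KL}(P\|P').$$
Apply it with $\phi=|z_i|/2$ to the laws of $\mathcal L$ given $(\mathcal G,r)$ and given $\mathcal G$, where $\mathcal G=(\mathcal D_n,\ell,\xi)$. By (S2) and Cauchy–Schwarz, the cost is at most
$$\frac{C\theta^{2|\beta|}}d\,\mathbb E\Big[\big(1+\log\mathbb E[e^{z_i^2/4}\mid\mathcal G]\big)\,\mathbb E[r_1^2\mid\mathcal G]\Big]\le\frac{C\theta^{2|\beta|}}d .$$

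*Step 3: apply Lemma 1.* Conditioning also on $1_{E_n}$ can only increase the remaining quantity. Given $(\mathcal D_n,\ell)$ and $E_n$, use Lemma 1 with $T=T_n(\beta)$, $\pi=\mathrm{Law}(z\mid\ell)$ and $d\mu=z_i\,d\pi$. By (S1), only terms with $w\cdot\kappa\ge w_i-1$ remain. Hypercontractivity gives
$$\mathbb E_\ell\big[\pi(e^{|z|^2/32})^{1/2}\mu(h_\kappa)^2\big]\le C\|z_ih_\kappa\|_4^2\le C\,7^{|\kappa|}.$$
The matrix $G_n$ is observed, and $\|\sqrt d\,G_n^{-1/2}\|\le2$ on $E_n$. So replacing $U$ by $Z_n/\sqrt d$ costs a factor $4^{|\kappa|}$. Now (S3) gives (S4).

We finish by induction on $n$. The cases $n=0$ and $\beta=0$ are trivial. Put $a=C_1\alpha$ and suppose $2C_0a<1$. Since $|\kappa|\le w\cdot\kappa$,
$$\sum_{w\cdot\kappa\ge t}C_0^{|\kappa|}a^{w\cdot\kappa}\le2^q(2C_0a)^t,\qquad\sum_\kappa(C_0\vartheta)^{|\kappa|}\le2^q.\tag{S5}$$
So (S4) is at most
$$C\alpha(2C_0a)^{w_i-1}a^{w\cdot\beta}+C\alpha\,\vartheta^{|\beta|}/d,$$
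where the first term vanishes if $w_i=\infty$. Choose $C_1\ge C(2C_0)^{w_i-1}$ for all finite $w_i$. Then choose $\alpha_0$ with $2C_0C_1\alpha_0<1$ and $C\alpha_0\le\vartheta$. This closes the induction. ∎

**Lemma 3.** *For $\alpha\le\alpha_0$, we have $I(X_j;G_N,\mathbf y)\le CN(\alpha^{v-1}+1/d)$.*

*Proof.* The entries of $X_j$ are independent given $\mathbf y$. With $n=N-1$, the chain rule and exchangeability therefore give
$$I(X_j;G_N,\mathbf y)\le N\,I(x_j;y)+N\,I(x_j;\xi,r\mid y,\mathcal D_n).$$
The first information is finite, and it is zero if $v\ge2$. By (S2), dropping $r$ from the second costs $C/d$. We may then reveal $1_{E_n}$, since the earlier samples are independent of $\ell$.

On $E_n$, bound relative entropy by $\chi^2$-divergence. Apply Lemma 1 with $T=1$, $\pi=\mathrm{Law}(z\mid y)$ and $\mu=\mathrm{Law}(z\mid\ell)-\pi$. Arguing as in Step 3, and using (S1), Lemma 2 and (S5), the contribution is at most
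$$\frac Cd+C\sum_{w\cdot\kappa\ge v-1}C_0^{|\kappa|}m_n(\kappa)\le C\Big(\alpha^{v-1}+\frac1d\Big).$$

On $E_n^c$, compare the law of $\xi$ given $(D_n,z)$ with $\gamma$. Averaged over $z$, the relative entropy is
$$-\tfrac12\log\det(I-U^\top U)\le\tfrac12\operatorname{tr}\big(Z_n^\top(\Gamma_n\Gamma_n^\top)^{-1}Z_n\big).$$
Each diagonal term is distributed as a ratio $\chi_n^2/\chi^2_{\nu+1}$ of independent variables, and has bounded second moment. This contribution is at most $Ce^{-cd}$. ∎

***Proof of Theorem 1.*** Let $J$ consist of $j$ and some noise features. Let $G$ be the Gram matrix of the other $d=p-|J|$ columns. Two data matrices with the same $(X_J,G)$ differ by an orthogonal map fixing $e_i$ for all $i\in J$. So the joint law of the scores in $J$ depends only on $(X_J,G,\mathbf y)$, and permuting the columns in $J$ permutes the scores.

Let $P$ be the law of this triple, and let $\tilde P$ be its law when $X_j$ is replaced by independent Gaussians. Under $\tilde P$, the rank of $j$ within $J$ is uniform. Also $\mathrm{KL}(P\|\tilde P)=I(X_j;G,\mathbf y)$.

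**Part 1)** Take $|J|=\lceil p/2\rceil$. Under $\tilde P$, feature $j$ is among the top $K$ of $J$ with probability at most $2K/p\le1/2$. If this has probability at least $3/4$ under $P$, data processing gives $\mathrm{KL}(P\|\tilde P)\ge c'\log(p/K)$ for an absolute $c'>0$. For $N\le cN_v(K)$, Lemma 3 gives $\mathrm{KL}(P\|\tilde P)\le Cc\log(p/K)$. These bounds conflict when $c$ is small.

**Part 2)** Take $|J|=\lceil(1-\epsilon)p\rceil$. Lemma 3 gives $\mathrm{KL}(P\|\tilde P)\to0$. The overall rank differs from the rank within $J$ by at most $\epsilon p$. Let $\epsilon\to0$.

**Part 3)** We construct tests and then combine them.

*Finite $v$.* Let $H(x;a_1,\dots,a_r)$ be the Wick product of $a_1\cdot x,\dots,a_r\cdot x$, that is, the Hermite component of degree $r$ of their product. It is multilinear in the $a_i$, and its $L^4$ norm is at most $C\prod_i|a_i|$. Averaging out some coordinates of $x$ projects each $a_i$ onto the others.

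A *witness* is a rooted tree whose vertices $o$ carry functions $|\varphi_o|\le1$, with a centered function at the root. Writing $c$ for the children of the vertex in question, define
$$\mu_o=\mathbb E[\varphi_o(\ell)H(z;(\mu_c))\,z]\ \text{ below the root},\qquad\Lambda=\mathbb E[\varphi_{\rm root}(\ell)H(z;(\mu_c))].$$
Wick products and ordinary products generate the same spaces $\mathcal P_t$. By induction, $V_t$ is spanned by the vectors $\mu_o$ of subtrees with at most $t$ vertices. Hence some witness with $v$ vertices has $\Lambda\ne0$. Rational quadrants determine signed measures, so we may take the $\varphi_o$ to be their indicators, centered at the root. This leaves countably many witnesses.

Given a direction $u$, put $\tilde x=(I-uu^\top)x$ and $\ell=(y,u\cdot x)$. Give each vertex its own $n=\lfloor\min(N,p)/v\rfloor$ samples. Below the root, let $\hat\mu_o$ be the average of $\varphi_o(\ell)H(\tilde x;(\hat\mu_c))\,\tilde x$ over the samples of $o$. On the samples $a$ of the root, put $H_a=H(\tilde x_a;(\hat\mu_c))$ and
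$$\pi(u)=2\exp\Big(-\frac{(\sum_a\varphi_{\rm root}(\ell_a)H_a)^2}{2\sum_aH_a^2}\Big),$$
with $0/0=0$. This statistic is equivariant. For a noise feature, condition on everything except its entries in the root samples. Hoeffding's inequality gives $\mathbb P(\pi\le t)\le t$.

Now let $u=e_j$ and $\alpha=n/p$, and suppose $p\alpha^v\ge1$. Let $\Pi$ be the projection onto the $z$ coordinates. For a subtree with $m$ vertices, we claim
$$\mathbb E\,\Pi\hat\mu_o=\mu_o,\qquad\mathbb E|\hat\mu_o|^2\le C\alpha^{-m},\qquad\mathbb E|\Pi\hat\mu_o-\mu_o|^2\le\frac C{p\alpha^m}.$$
To see this, condition on the children, which are independent. The conditional mean of $\Pi\hat\mu_o$ is the multilinear expression defining $\mu_o$, evaluated at the $\Pi\hat\mu_c$. Its conditional variance is at most $Cn^{-1}\prod_c|\hat\mu_c|^2$. The conditional second moment of $\hat\mu_o$ is at most $C(1+p/n)\prod_c|\hat\mu_c|^2$. The claim follows by induction.

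In the same way, $n^{-1}\sum_a\varphi_{\rm root}(\ell_a)H_a$ has mean $\Lambda$ and variance at most $C/(p\alpha^v)$, while $\mathbb EH_a^2\le C\alpha^{1-v}$. The inequalities of Chebyshev and Markov give, for $t\le1$,
$$\mathbb P(\pi(e_j)>t)\le C\log(2/t)\,\frac{p^{v-1}}{\min(N,p)^v}.\tag{S6}$$
This bound is trivial when $p\alpha^v<1$.

*Infinite $v$.* By (A1), some centered quadrant indicator $\varphi$ and some shifted orthant $A$ satisfy $\mathbb E[\varphi(\ell)1_A(z)]\ne0$. Let $\Psi(u)$ be the supremum of $|N^{-1}\sum_a\varphi(\ell_a)1_A(\tilde x_a)|$ over intersections $A$ of $k$ halfspaces. For $N\ge p$, put
$$\pi(u)=2(eN/p)^{kp}e^{-N\Psi(u)^2/2},$$
and put $\pi=1$ otherwise. Sauer's lemma and Hoeffding's inequality give $\mathbb P(\pi\le t)\le t$ for noise features. For $N\ge Cp$, we have $\pi(e_j)\le e^{-p}$ with probability $1-o(1)$.

*Combination.* List all these tests, for all tree sizes and all $k$, as $\pi_1,\pi_2,\dots$. Use the score $-\pi_*$, where $\pi_*=\inf_i2^i\pi_i$. Noise features still satisfy $\mathbb P(\pi_*\le t)\le t$.

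Take $t=\epsilon K/(2kp)$. By Markov's inequality, more than $K-k$ noise features have $\pi_*\le t$ with probability at most $\epsilon/2$. For $N\ge CN_v(K)$, the bounds above give $\mathbb P(\pi_*(e_j)>t)\le\epsilon/2$. Outside these two events, $j$ is kept. ∎

## S2 PROOF OF THEOREM 2

**Overview and Preliminaries.** Given the history of a pruning procedure, the surviving columns are constrained to lie in a common set. This is the rectangle property from communication complexity. The set may be very irregular, and it depends on the Gram matrix. We change one row of the relevant columns at a time and control the effect by a pointwise estimate on a density (Lemma 4). It follows that the history is nearly independent of those columns (Lemma 5).

For Part 1, we may fix the independent randomness and assume $\delta>0$, since the active sets are nested. Put $R=N+M_0$, $L^2=\max(R,p^{1/4})$ and $\varepsilon=\delta/20$. Then $L^4=o(p)$. Constants may depend on $\delta$.

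For a set $I$ of features, the *$I$-run* uses the same rule and the same $\hat G$, but makes its $p-K$ deletions only outside $I$. Its transcript $\Pi_I$ consists of $\mathbf y$, $\hat G$, and the deleted indices and columns in order. Let $\mathcal A(\Pi_I)\subseteq\mathbb R^R$ be the set of vectors that would have outranked the deleted column at every step.

For $I\subseteq I'$, the $I$-run retains $I'$ exactly when all columns in $I'\setminus I$ lie in $\mathcal A(\Pi_{I'})$. In that case the two runs coincide.

Let $n=p-O(1)$. Call $u_1,\dots,u_n\in\mathbb R^{R-1}$ *regular* if every unit vector $e$ satisfies
$$\sum_l(e\cdot u_l)^4\le Cn,\qquad\#\{l:|e\cdot u_l|<\varepsilon\}\le2\varepsilon n.\tag{S7}$$
Independent Gaussian vectors are regular with probability at least $1-Ce^{-c\sqrt n}$. For the first condition, Chevet's inequality bounds the expected $\ell_2\to\ell_4$ norm by $(3n)^{1/4}+\sqrt R$, and Gaussian concentration applies. The second follows from the VC inequality for slabs.

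Write $Y_l=(u_lg_l,\,g_l^2)\in\mathbb R^R$. Any set of at least $\delta n/3$ indices contains two disjoint *blocks* of $R+1$ indices, each with $\det\sum_lu_lu_l^\top\ge\varepsilon^{2R}$. To find them, use (S7) to pick vectors successively at distance at least $\varepsilon$ from the span of those already picked.

If the $g_l$ are independent with densities at most $Ce^{-g^2/4}$, the sum of the $Y_l$ over a block has density at most $C^R$. Indeed, for $\mathcal N(0,2)$ variables the first $R-1$ coordinates are Gaussian, and the last is conditionally a shifted $2\chi_2^2$.

**Lemma 4.** *Let $(u_l)$ be regular and $|J|\ge\delta n/2$. For $l\in J$, let $g_l$ be independent standard Gaussians conditioned on sets $A_l$ with $\gamma(A_l)\ge\varepsilon$. Then $\sum_{l\in J}Y_l$ has a continuous density $w$. At every $t\in\mathbb R^R$, at least one of the following holds:*

*(a) $w(t)\le(C/n)^{R/2}e^{-c\sqrt n}$;*

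*(b) $w(t+h)\,w(t-h)\ge\big(1-C|h|^2/n-Ce^{-L^2}\big)w(t)^2$ for every $h$.*

*Proof.* We use exponential tilting. Let $\Lambda$ be the cumulant generating function of the sum, and tilt by a vector $\lambda$ with $|\lambda|\le cn^{-1/4}$. By (S7), $|u_l|\le Cn^{1/4}$. So each tilted $g_l$ has density at most $Ce^{-g^2/4}$.

Any variable $g$ with such a density satisfies
$$\operatorname{Var}(ag+bg^2)\asymp a^2+b^2,\qquad|\mathbb Ee^{i(ag+bg^2)}|\le e^{-c\min(1,a^2+b^2)}.$$
The variance bound holds because $ag+bg^2$ falls in any interval of length $\tau\sqrt{a^2+b^2}$ with probability at most $C\sqrt\tau$. Taylor expansion then gives the second bound near the origin. Away from the origin, restrict $g$ to a fixed interval carrying most of its mass. There $|a+2bg|\ge c\sqrt\tau$ outside a set of length $C\sqrt\tau$, and this derivative is monotone. So the phase is within $\tau$ of a given value modulo $2\pi$ only on a set of length $C\sqrt\tau$. Taking $\tau$ small proves the bound.

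Let $\Sigma$ be the covariance of the tilted sum, and $\chi$ its centered characteristic function. By (S7), $cnI\preceq\Sigma\preceq CnI$. Hence
$$(c/n)^{R/2}\le\mathcal Z:=\int e^{-\zeta^\top\Sigma\zeta/2}d\zeta\le(C/n)^{R/2}.$$

*Large frequencies.* Remove two blocks from $J$. By (S7), the remaining factors of $|\chi(\zeta)|$ have product at most $e^{-cn\min(1,|\zeta|^2)}$. By Plancherel and Cauchy–Schwarz, the product of the factors from the two blocks has integral at most $C^R$. Thus $\chi$ is integrable. For a large constant $C_2$,
$$\int_{|\zeta|>C_2L/\sqrt n}|\chi|\le(C/n)^{R/2}e^{-cC_2^2L^2}+C^Re^{-cn}\le e^{-L^2}\mathcal Z.$$

*Small frequencies.* For $|\zeta|\le C_2L/\sqrt n$, the cumulant expansion and (S7) give
$$\log\chi(\zeta)=-\tfrac12\zeta^\top\Sigma\zeta-i\kappa(\zeta)+O(n|\zeta|^4).$$
Here $\kappa$ is a real cubic form with $|\nabla\kappa|\le Cn|\zeta|^2$. The remainder is $O(L^4/n)=o(1)$. For $\zeta\sim\mathcal N(0,\Sigma^{-1})$, $\kappa$ has mean zero, and the Gaussian Poincaré inequality gives $\mathbb E\kappa^2\le CR^2/n=o(1)$.

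Together these estimates yield
$$\int\chi=(1+o(1))\mathcal Z,\qquad\int|\chi|\le2\mathcal Z,\qquad\int\min(1,(\zeta\cdot h)^2)|\chi|\le C\Delta\,\mathcal Z,\tag{S8}$$
where $\Delta=|h|^2/n+e^{-L^2}$. By Fourier inversion, the tilted density $w_\lambda(t)=e^{\lambda\cdot t-\Lambda(\lambda)}w(t)$ is continuous and at most $(C/n)^{R/2}$.

Now maximize $\lambda\cdot t-\Lambda(\lambda)$ over $|\lambda|\le cn^{-1/4}$. This function is $cn$-strongly concave and vanishes at $0$. If the maximizer is on the boundary, the maximum is at least $c\sqrt n$, which gives (a).

Otherwise $t$ is the mean of $w_\lambda$. Put $x_\pm=w_\lambda(t\pm h)/w_\lambda(t)-1$. Fourier inversion and (S8) give $|x_++x_-|\le C\Delta$ and $x_\pm^2\le C\Delta$. The tilt cancels in the product, so
$$\frac{w(t+h)w(t-h)}{w(t)^2}=(1+x_+)(1+x_-)\ge1-C\Delta.\qquad∎$$

**Lemma 5.** *Let $I\supseteq Q$ have bounded size. The law of $(\hat X_I,\Pi_I)$ changes by $o(1)$ in total variation when $\hat X_I$ is replaced by a copy that is independent of $\Pi_I$ given $\mathbf y$.*

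*Proof.* Fix a row, and condition on $\mathbf y$ and all other rows. Index the $n=p-|I|$ columns outside $I$ by $l$. Write column $l$ as $(u_l,g_l)$, where $g_l$ is its entry in the fixed row, and assume that $(u_l)$ is regular. The unknown part of $\hat G$ is
$$T=m+\sum_lY_l,\qquad m=\Big(\sum_{i\in I}u_iz_i,\ |z|^2\Big),$$
where $z$ is the fixed row of $\hat X_I$ and $u_i$ is the rest of column $i$. We treat $m\in\mathbb R^R$ as a free parameter, extending the pruning rule arbitrarily where necessary.

For a survivor $l$, let $A_l=\{g:(u_l,g)\in\mathcal A(\Pi_I)\}$. Enlarge the transcript by revealing $g_l$ whenever $\gamma(A_l)<\varepsilon$, and let $J$ be the unrevealed survivors. Write $P_m$ for the law of this enlarged transcript. Write $P^0_T$ for the law of its other entries when a fixed $T$ is supplied independently of the $g_l$.

The values $(g_l)_{l\in J}$ compatible with a transcript form the product set $\prod_JA_l$. So on transcripts with $|J|\ge\delta n/2$,
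$$P_m(dT,d\Pi)=w_\Pi\Big(T-m-\sum_{l\notin J}Y_l\Big)\,P_T^0(d\Pi)\,dT,\tag{S9}$$
where $w_\Pi$ is the density of Lemma 4.

The sets $A_l$ depend on $T$, so we must check that (S9) uses the continuous version of that density. Disintegration gives an integral over a level set of $\sum_JY_l$. Outside a null set not depending on the $A_l$, this level set is empty or a sphere of positive radius, whose center and radius vary continuously. By (S7), no coordinate is constant on the sphere, so each has an absolutely continuous law. Continuity of translation and dilation in $L^1$ then shows that the sphere integral is continuous, as required.

Three events have probability at most $Ce^{-cL^2}$ under every $P_m$.

1. *$T$ lies outside the ball $\mathcal B$ of radius $CL\sqrt n$ about its mean.* This follows from Gaussian and $\chi^2$ tail bounds. Note that $\operatorname{vol}\mathcal B\le(Cn)^{R/2}e^{L^2}$.
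2. *$T\in\mathcal B$ and $|J|<\delta n/2$.* Then some set $H$ of $\lceil\delta n/3\rceil$ survivors has $\gamma(A_l)<\varepsilon$ throughout. For fixed $H$, use the $(I\cup H)$-run, whose sets $A_l$ depend only on $T$ and the $g_l$ outside $H$. Bound the density of one block in $H$ by $C^R$, and integrate the other variables of $H$ over their sets. The probability is at most $\operatorname{vol}(\mathcal B)\,C^R\varepsilon^{|H|-R-1}$. There are at most $(3e/\delta)^{|H|}$ choices of $H$, so the total is at most $e^{-cn}$.
3. *$T\in\mathcal B$, $|J|\ge\delta n/2$, and alternative (a) holds at the argument in (S9).* By (S9), the probability is at most $\operatorname{vol}(\mathcal B)(C/n)^{R/2}e^{-c\sqrt n}\le e^{CL^2-c\sqrt n}$.

Outside these events, alternative (b) holds. Therefore
$$\int\sqrt{dP_{m+h}\,dP_{m-h}}\ \ge\ 1-C|h|^2/n-Ce^{-cL^2}.$$
Resampling $z$ given $\mathbf y$ changes $m$ by a vector whose expected squared length is at most $CR$. By convexity, it changes the law of $\Pi_I$ given $(\hat X_I,\mathbf y)$ by at most $CR/n+Ce^{-cL^2}$ in expected squared Hellinger distance.

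The $R$ rows of $\hat X_I$ are independent given $\mathbf y$. Apply the Efron–Stein inequality to the square root of the transcript density, viewed as an $L^2$-valued function of these rows. Resampling all of them costs at most $CR^2/n+CRe^{-cL^2}=o(1)$ in expected squared Hellinger distance. This implies the lemma. ∎

***Proof of Theorem 2.*** **Part 1)** Choose $j$ with $v_j\ge2$, so that $\hat X_j$ is standard Gaussian and independent of $\mathbf y$. Choose two noise features $a,b$. Put $I=Q\cup\{a,b\}$ and $\Gamma=\gamma(\mathcal A(\Pi_I))$.

By Lemma 5 and the symmetry among noise features,
$$\mathbb E\Gamma=\mathbb P(\text{the }(Q\cup\{b\})\text{-run retains }a)+o(1)=\delta+o(1),$$
$$\mathbb E\Gamma^2=\mathbb P(\text{the }Q\text{-run retains }a,b)+o(1)=\delta^2+o(1).$$
So $\Gamma\to\delta$ in probability.

The original procedure retains $I$ only if $\hat X_j,\hat X_a,\hat X_b\in\mathcal A(\Pi_I)$. By Lemma 5, this has probability $\mathbb E\Gamma^3+o(1)=\delta^3+o(1)$. By symmetry, the probability of retaining $I$ is $\delta^2+o(1)$ times the probability of retaining $Q$. The latter is therefore at most $\delta+o(1)$.

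**Part 2)** The first round uses a post-training score, so the lower bound follows from Theorem 1, Part 2. For $v=\infty$, the upper bound follows from Theorem 1, Part 3, by keeping one ranking throughout.

For finite $v$, we spend fresh samples on each round, as in distilled sensing (Haupt et al., 2011). Round $r\ge0$ starts with $p_r=\lceil(1-\rho)^rp\rceil$ features and uses
$$N_r=\big\lceil C'(r+1)^2p_r^{1-1/v}\big\rceil$$
samples. It ranks features by the minimum of the $k$ witness statistics $\pi$ of the relevant features. While $p_r>p^{1/4}$, we have $N_r\le p_r$ for large $p$.

Put $t_r=\epsilon'/(r+1)^2$. If $Q$ is still active, (S6) and Markov's inequality show that round $r$ loses a relevant feature with probability at most
$$Ct_r+C\log(2/t_r)\big(C'(r+1)^2\big)^{-v}.$$
These bounds sum to at most $\epsilon/2$ for small $\epsilon'$ and large $C'$. Since $v\ge2$, we have $\sum_rN_r=O(p^{1-1/v})$.

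Once $p_r\le p^{1/4}$, apply Theorem 1, Part 3, with $K=k$ and $O(p^{1/4})$ fresh samples. Keep that ranking until the end. ∎

## S3 PROOF OF THEOREM 3

**Overview and Preliminaries.** We compare Algorithm 1 with a *reference trajectory*. This is population gradient descent on the features in $Q$, without thresholding, started at $W=0$ and the same $(b,O)$. It does not depend on $p$. Denote its hyperplane weights by $\bar W_t$.

**Lemma 6.** *Uniformly for $(b,O)$ in compact sets, for $t\le T$ and $j\in Q$,*
$$\bar W_{t,j}=\eta^{\omega_j}\big(a_{t,j}(b,O)+O(\eta)\big)\qquad\text{as }\eta\to0,$$
*where $a_{t,j}$ is real analytic. Under (A3), $a_{T,j}\ne0$ almost everywhere.*

*Proof.* Over $T$ steps, the intercepts and leaves move by $O(\eta)$. We argue by induction on $t$. Let $\phi(x)$ be the gradient of $F$ in its first argument, evaluated at the current parameters. The update of row $j$ is
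$$\bar W_{t+1,j}=(1-2\eta\lambda_2/M)\bar W_{t,j}+\eta\,\mathbb E[yx_j\phi]-\eta\,\mathbb E[fx_j\phi].$$
Gaussian integration by parts gives $\mathbb E[fx_j\phi]=O(|\bar W_{t,j}|)=O(\eta^{\omega_j})$. Parseval's identity gives
$$\mathbb E[yx_j\phi]=\sum_\beta\mathbb E[yx_j\mathrm{He}_\beta]\;\mathbb E[\partial^\beta\phi]/\beta!.$$

The Hermite components of $\phi$ of degree at least $\omega_j$ have $L^2$ norm at most $C\|D^{\omega_j}\phi\|_{L^2}=O(\eta^{\omega_j})$. For each of the finitely many other terms,
$$\mathbb E[\partial^\beta\phi]=\eta^{\omega\cdot\beta}\big(D^{|\beta|}\nabla F(b;O)[a_t^\beta]+O(\eta)\big),$$
where $[a_t^\beta]$ inserts $\beta_i$ copies of $a_{t,i}$. Terms with $\beta_j\ge1$ are $O(\eta^{\omega_j})$. Terms with $\beta_j=0$ have coefficient $\hat g_{\beta+e_j}$, which vanishes unless $\omega\cdot\beta\ge\omega_j-1$. This proves the expansion, with $a_0=0$ and
$$a_{t+1,j}=a_{t,j}+\sum_{\omega\cdot\beta=\omega_j-1}\frac{\hat g_{\beta+e_j}}{\beta!}\,D^{|\beta|}\nabla F(b;O)[a_t^\beta].\tag{S10}$$
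These functions are analytic in $(b,O)$.

It remains to show that $a_{T,j}$ is not identically zero. In the first tree, give every leaf below the left child of the root the value $e^B$. Set all other leaves to zero, and set the root intercept to $-B$. Then $F(u;O)=e^BS(u_{\rm root})$, and every derivative of $F$ in $u_{\rm root}$ at $b$ tends to $1$ as $B\to\infty$. The root coordinate of (S10) thus converges to the recursion (1). Its limit $\psi_{T,j}$ is nonzero by (A3). ∎

***Proof of Theorem 3.*** Choose a compact set of initial values $(b,O)$, of probability at least $1-\epsilon/2$, on which no $a_{T,j}$ vanishes. Fix $\eta$ small. By Lemma 6, there is $\rho_0>0$ with $|\bar W_{T,j}|\ge2\rho_0$ on this set for every $j\in Q$. Let $\mathcal K$ be a compact convex set of parameters supported on $Q$ that contains a unit neighborhood of all these reference trajectories.

*The first step.* The initial weights are independent of the data. With probability $1-o(1)$, they have Frobenius norm at most $C\sigma$ and row norms at most $C\sqrt{\log p/p}$. Integration by parts bounds the population gradient of a noise row by $C$ times its norm. All sample gradient entries are sub-Gaussian, so they deviate from their means by at most $C\sqrt{\log p/n}$ simultaneously, with probability $1-o(1)$.

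For fixed $\lambda>0$ and $n\ge C\log p$ with $C$ large, every noise row is therefore set to zero. Before thresholding, the other parameters are within $C\sigma+o(1)$ of the reference.

*Later steps.* At a parameter $\theta\in\mathcal K$, the batch gradient of a noise row $i$ is
$$\frac1n\sum_a r_\theta(x_{a,Q},y_a)\,x_{ai},$$
where $r_\theta$ is bounded and $C(1+|x_{a,Q}|)$-Lipschitz in $\theta$. Given the relevant columns and the labels, this is a Gaussian process on a set of fixed dimension. With probability $1-o(1)$, its increments have standard deviation at most $C|\theta-\theta'|/\sqrt n$.

Dudley's bound, Gaussian concentration and a union bound show that its supremum is at most $C\sqrt{\log p/n}$ for all noise rows and all $T$ batches, with probability $1-o(1)$. So no noise row returns while the iterates remain in $\mathcal K$. The other batch gradients converge to their population values uniformly on $\mathcal K$. Both bounds are uniform in $\theta$, so they allow samples to be reused.

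*Tracking.* Each thresholding moves the rows in $Q$ by at most $\sqrt{2k\eta\lambda}$, and the population update is Lipschitz on $\mathcal K$. By induction on $t\le T$, the iterates stay within $C(\sigma+\sqrt\lambda)+o(1)$ of the reference. For small $\sigma$ and $\lambda$, this is below $\min(1,\rho_0)$. Hence the iterates remain in $\mathcal K$, and at time $T$ exactly the rows in $Q$ are nonzero. ∎

## S4 THE EXAMPLES IN TABLE 1

Let $\mathbb E[y\mid x]=\sum_Ac_A\prod_{i\in A}s_i$, with all $c_A>0$. Fix $j$, and iterate from $\infty$ the equations
$$w_i=1+\min_{A\ni i}\sum_{i'\in A\setminus\{i,j\}}w_{i'}\qquad(i\ne j).$$
We claim that
$$v_j=1+\min_{A\ni j}\sum_{i\in A\setminus j}w_i .$$

Write $\varphi=\varphi_0(x_j)+y\varphi_1(x_j)$. If $\beta_i=0$, then $\mathbb E[\varphi z^\beta z_i]$ vanishes unless some $A\ni i$ has $A\setminus\{i,j\}\subseteq\operatorname{supp}\beta$. By induction, $V_t\subseteq\operatorname{span}\{e_i:w_i\le t\}$. For centered $\varphi$, $\mathbb E[\varphi z^\beta]$ vanishes unless some $A\ni j$ has $A\setminus j\subseteq\operatorname{supp}\beta$. This proves the lower bound on $v_j$.

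Conversely, all moments $\mathbb E[\varphi z^\beta]$ are nonnegative for $\varphi\in\{y,\,ys_j\}$. Following the minimizing sets gives, for each finite $w_i$, a nonnegative vector in $V_{w_i}$ with positive $i$th entry. The product of the corresponding linear forms, tested against $ys_j$, proves the upper bound. The values of $v$ in Table 1 follow.

The first three rows of the table satisfy (A2). In each of them, the nonzero coefficients in (1) are the multilinear ones, since a higher power strictly increases $\omega\cdot\beta$. These coefficients equal $c_A(2/\pi)^{|A|/2}>0$, so (A3) holds. ∎
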